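# Color Equivariance on Symmetric Graphs: Optimal State-Space Reduction for Graph Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential solver for graph coloring moves through a space of partial colorings. If the solver is color-equivariant, it only has to learn its policy on one state per orbit of the color permutations. Pellizzoni and Weber proved that, with $k$ colors and more than $k$ nodes, this shrinks the state space by a factor of at least $e^k/(16B)$, where $B$ bounds the number of graph automorphisms. This guarantee is empty on highly symmetric graphs. In this paper, we remove the dependence on $B$ and find the exact worst case for all sufficiently large $k$. The smallest reduction factor is asymptotic to $4\sqrt{2\pi}\,4^k e^{-\pi\sqrt{2k/3}}$, and only the complete and the edgeless graph on $k+1$ nodes attain it. For extendable states, we give a bound that depends logarithmically rather than linearly on $B$, and that is tight on cliques up to a polynomial in $k$. Finally, for fixed $k$, the reduction over all states tends to $k!$ as the number of nodes grows, uniformly over all graphs.

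## 1 Introduction

Renaming the colors of a graph coloring has no effect on its quality. The neural solver Scone (Pellizzoni & Weber, 2026) builds this fact into its architecture. It colors nodes one by one, using scores that are equivariant to color permutations. The benefit is measured by comparing the number of states with the number of their orbits under $S_k$.

Let $\mathcal I$ be a finite set of initially uncolored graphs, each with at most $B$ automorphisms. Let $\mathcal S_{\mathcal I}$ be the set of their partial $k$-colorings up to isomorphism, and let $\mathcal S^+_{\mathcal I}$ consist of those that extend to proper colorings. Theorem 1 of Pellizzoni & Weber (2026) states that

$$
\frac{|\mathcal S_{\mathcal I}/S_k|}{|\mathcal S_{\mathcal I}|}\le B\,\frac{16}{e^k},
\qquad\qquad
\frac{|\mathcal S^+_{\mathcal I}/S_k|}{|\mathcal S^+_{\mathcal I}|}\le B\,\frac{\kappa!\,2^{k-\kappa}}{k!}. \tag{1}
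$$

The first bound assumes that all graphs have more than $k$ nodes. The second assumes $0\le k-\chi(G)\le\kappa$ for all $G\in\mathcal I$.

The factor $B$ accounts for automorphisms that undo a color permutation, and it can erase the whole gain. For example, the $k\times k$ rook graph, whose proper $k$-colorings are the Latin squares, has $2(k!)^2$ automorphisms. For this graph, both bounds in (1) exceed $1$. We ask how much reduction remains when the graphs themselves are symmetric.

**Related Work** The closest result is (1), and we know of no later improvement. For a given group, de Bruijn (1959) expressed the number of colorings up to node and color permutations as a sum over group elements. Cameron & Semeraro (2017) study the cycle polynomial, which counts colorings up to node permutations alone. We need to compare these two counts uniformly over all automorphism groups. Appendix B credits the classical tools used for this comparison.

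**Contributions** We prove a version of the first bound in (1) with no assumption on automorphisms. For large $k$, it raises the base of the exponential from $e$ to $4$ and is exactly optimal (Theorem 1). For extendable states, we prove a reduction of $2^{k-o(k)}$ whenever $\kappa\le k/2$ and $B\le 2^{2^{o(k)}}$, and the base $2$ is optimal (Theorem 2). In comparison, for $\kappa=0$ the second bound in (1) is trivial once $B\ge k!/2^k$. We also show that every sufficiently large graph comes close to the maximum reduction $k!$ over all states (Theorem 3).

## 2 Preliminaries

**Graph coloring** Graphs are finite and simple, and $[k]=\{1,\dots,k\}$ is the palette. A *label* is a color or the symbol $\varepsilon$, which marks an uncolored node. We write $m=k+1$ for the number of labels. A *partial coloring* is any map $c:V_G\to[k]\cup\{\varepsilon\}$. It is *extendable* if it agrees, on its colored nodes, with a proper $k$-coloring of $G$, called a *completion*. The *class* of color $i$ is $c^{-1}(i)$.

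**Groups and permutations** A node permutation $g$ acts by $g\cdot c=c\circ g^{-1}$. A color permutation $\tau\in S_k$ fixes $\varepsilon$ and acts by $\tau\cdot c=\tau\circ c$. These actions commute. We write $\operatorname{cyc}(g)$ for the number of cycles of a permutation, including fixed points. Two nodes are *twins* if they are equal or if their transposition is an automorphism. This is an equivalence relation, and automorphisms permute its classes.

**State spaces** A *state* of $G$ is an $\operatorname{Aut}(G)$-orbit of partial colorings. Let $\mathcal S_G$ and $\mathcal S_G^+$ be the sets of all states and of extendable states. Then $\mathcal S_{\mathcal I}$ and $\mathcal S^+_{\mathcal I}$ are their disjoint unions over the isomorphism types in $\mathcal I$. Each ratio in (1) is therefore an average, with positive weights, of the ratios of single graphs. It suffices to prove our bounds for one graph at a time.

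## 3 Color Symmetries on Graphs with Automorphisms

### 3.1 All states

Consider the complete or the edgeless graph on $n$ nodes. A state is determined by its $k$ class sizes, so there are $\binom{n+k}{k}$ states. Permuting colors reorders these sizes. The number of orbits is thus the number $P_k(n)$ of integer partitions with at most $k$ parts and sum at most $n$, including the empty partition. We write

$$
\rho_{n,k}=P_k(n)\Big/\binom{n+k}{k}.
$$

Our main result shows that, for large palettes and $n$ proportional to $k$, this example is the worst one.

**Theorem 1.** *Let $\mathcal I$ be a nonempty finite set of initially uncolored graphs, with arbitrary automorphism groups.*

1. *For every $k$, if all graphs in $\mathcal I$ have at least $k$ nodes, then $|\mathcal S_{\mathcal I}/S_k|\le\binom{k+2}{2}2^{-k}\,|\mathcal S_{\mathcal I}|$.*
2. *For every $D\ge1$ there is $k_0(D)$ such that the following holds for all integers $k\ge k_0(D)$ and $n_0\in[k/D,Dk]$. If all graphs in $\mathcal I$ have at least $n_0$ nodes, then*
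$$|\mathcal S_{\mathcal I}/S_k|\le\rho_{n_0,k}\,|\mathcal S_{\mathcal I}|.$$
*Equality holds if and only if every graph in $\mathcal I$ has $n_0$ nodes and is complete or edgeless.*

Taking $n_0=k+1$, the factor $16B/e^k$ in (1) can be replaced, for large $k$, by the optimal factor

$$
\rho_{k+1,k}=\frac{1+o(1)}{4\sqrt{2\pi}}\cdot\frac{e^{\pi\sqrt{2k/3}}}{4^k}. \tag{2}
$$

This is an exponential improvement even when $B=1$.

Intuitively, a random color permutation has few cycles. The states that it fixes are then not much more numerous than the states over a small palette. We show that enlarging the palette multiplies the number of states by at least as much as it does on the complete graph. This gives the base $4$, and an analysis of twin classes gives the exact optimum.

Some lower bound on $k$ is necessary in the second part. For $k=2$, the $4$-cycle has $21$ states and $13$ orbits, and $13/21>3/5=\rho_{3,2}$.

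### 3.2 Extendable states

On the clique $K_k$, an extendable state is just a set of colors. There are $2^k$ such states and $k+1$ orbits, so the factorial reduction in (1) cannot persist on symmetric graphs. We show that the clique is nearly the worst case even among graphs with far more automorphisms.

**Theorem 2.** *Let $0\le\kappa<k$ be integers, and let $q=\min(k-\kappa,\lfloor k/2\rfloor)$. Let $\mathcal I$ be a finite set of initially uncolored graphs with $|\operatorname{Aut}(G)|\le B$ and $0\le k-\chi(G)\le\kappa$. Then*

$$
|\mathcal S^+_{\mathcal I}/S_k|\le\frac{4k\,(k+\log_2B)}{\binom kq}\,|\mathcal S^+_{\mathcal I}|.
$$

On $K_{k-\kappa}$, the orbits of extendable states have sizes $\binom kr\le\binom kq$ for $0\le r\le k-\kappa$. Hence, for every $\kappa$ and every $B\ge(k-\kappa)!$, Theorem 2 is optimal up to its numerator. For $B=(k-\kappa)!$, this numerator is $O(k^2\log k)$.

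The idea is that a state with a small orbit is fixed by every even permutation of a large set of colors. We choose a color cycle of suitable length, realize it by an automorphism, and uncolor one cycle of that automorphism. The new state has unbalanced class sizes, and hence a large orbit. After discarding automorphisms that move many nodes, this operation has only $O(k+\log B)$ preimages.

### 3.3 Large graphs

No reduction factor can exceed $k!$. Over the full state space, this value is approached on all large graphs, however symmetric they are.

**Theorem 3.** *Fix $k$. Uniformly over all graphs $G$ with $n\ge2$ nodes,*

$$
\frac{|\mathcal S_G/S_k|}{|\mathcal S_G|}=\frac{1+O_k\big((\log n)^{-1/2}\big)}{k!}.
$$

## 4 Conclusions

Node symmetries cannot cancel the exponential effect of color equivariance on the full state space. With more than $k$ nodes, the worst reduction is $4^{k-o(k)}$, and for large $k$ we determined it exactly. On extendable states, the reduction attained by a clique persists up to a factor $O(k^2+k\log B)$.

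# Appendix

## A Limitations and Future Work

Our proof gives a very large threshold $k_0(D)$. The first part of Theorem 1 and Theorem 2 hold for every $k$, but are trivial for the smallest palettes.

We do not know whether the term $\log_2B$ can be removed from Theorem 2. For small $B$, the second bound in (1) remains stronger, and one should take the smaller of the two. For $\kappa=0$, the crossover is at $B=k!/4^{k-o(k)}$.

Finally, like (1), our results count states and do not by themselves bound sample complexity.

## B Additional related work

**Counting and sampling orbits.** Identity (3) below underlies the theorem of de Bruijn (1959). We sample uniform states through the stationary law of the Burnside process (Jerrum, 1993). The case $y=1$ of inequality (4) appears in Cameron & Semeraro (2017, Proposition 1.2). Taking a new color from a completion, as in the proof of Theorem 2, is an idea from the proof of (1).

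**Classical tools.** Lemma 3 uses the Littlewood–Offord bound of Erdős (1945). Lemma 4 adapts the commutator argument of Bochert (1889). Lemma 6 is a version, for extendable colorings, of the count behind the motion lemma of Russell & Sundaram (1998).

## C Proofs

### C.1 Counting lemmas

Let $\Gamma$ be any permutation group on a set $V$ of $n$ nodes, and call its orbits on partial colorings states. By Burnside's lemma, the number of $\Gamma$-orbits on labelings of $V$ with $y$ labels is

$$
Z_\Gamma(y)=\frac1{|\Gamma|}\sum_{g\in\Gamma}y^{\operatorname{cyc}(g)}.
$$

In particular, there are $Z_\Gamma(m)$ states. We write $h_n(y)=Z_{S_n}(y)=\binom{n+y-1}{n}$.

If $X$ is a $\Gamma$-invariant set of partial colorings, the number of its states that are fixed by $\tau\in S_k$ equals

$$
\frac1{|\Gamma|}\,\big|\{(g,c)\in\Gamma\times X:\ g\cdot c=\tau\cdot c\}\big|. \tag{3}
$$

Indeed, for $c$ in a fixed state, the admissible $g$ form a coset of the stabilizer of $c$. For any other $c$, there are none. The equation $g\cdot c=\tau\cdot c$ says that $c(g^{-1}v)=\tau(c(v))$ for all $v$. Thus, on each cycle of $g$, one label determines all the others.

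Taking $\tau$ to be the identity gives a **sampling rule**. Choose $g$ with probability proportional to $m^{\operatorname{cyc}(g)}$, and give its cycles independent uniform labels. The resulting state is uniformly distributed.

Let $\psi_\Gamma(\tau)$ be the fraction of all states that are fixed by $\tau$. Let $\rho(\Gamma)$ be the number of $S_k$-orbits divided by the number of states. Burnside's lemma gives $\rho(\Gamma)=\mathbb E_\tau\,\psi_\Gamma(\tau)$ for uniform $\tau\in S_k$.

**Lemma 1 (Adding labels).** *For every integer $y\ge1$,*

$$
\frac{Z_\Gamma(y)}{Z_\Gamma(y+1)}\le\frac{y}{n+y}=\frac{h_n(y)}{h_n(y+1)}. \tag{4}
$$

*If $V$ is the disjoint union of invariant sets $V_1,V_2$ of sizes $n_1,n_2$, then for every integer $1\le f\le m$,*

$$
\frac{Z_\Gamma(f)}{Z_\Gamma(m)}\le\frac{h_{n_1}(f)\,h_{n_2}(f)}{h_{n_1}(m)\,h_{n_2}(m)}. \tag{5}
$$

*Proof.* Encode the class sizes of a labeling with $y$ labels as a word $w$ with $n$ stars and $y-1$ bars. Let $a(w)$ be the number of $\Gamma$-orbits with these class sizes. Deleting a bar corresponds to merging two consecutive labels. Merging is a $\Gamma$-equivariant surjection between the corresponding sets of labelings, so deleting a bar cannot increase $a(w)$.

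Sum this inequality over all words with $y$ bars, one of which is marked for deletion. Each word with $y$ bars has $y$ markings. Each word with $y-1$ bars has $n+y$ positions for inserting a marked bar. Hence $y\,Z_\Gamma(y+1)\ge(n+y)Z_\Gamma(y)$, which is (4).

For (5), let $Z(y_1,y_2)$ count the orbits of labelings with $y_i$ available labels on $V_i$. Choose a representative of each orbit of labelings of $V_2$. Then $Z(y_1,y_2)$ is the sum, over these representatives, of the numbers of orbits of their stabilizers on labelings of $V_1$. Applying (4) to each stabilizer shows that $Z(y_1,y_2)/h_{n_1}(y_1)$ is nondecreasing in $y_1$. By symmetry, $Z(y_1,y_2)/h_{n_2}(y_2)$ is nondecreasing in $y_2$, and (5) follows. ∎

**Lemma 2 (Few color cycles).** *Let $s(\tau)=\operatorname{cyc}(\tau)+1$. For every integer $a\ge1$,*

$$
\psi_\Gamma(\tau)\le e^{n/a}\,\frac{Z_\Gamma(a\,s(\tau))}{Z_\Gamma(m)}.
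$$

*Proof.* In (3), a cycle of $g$ of length $\ell$ has one admissible labeling for each label fixed by $\tau^\ell$. Such labels lie in cycles of $\tau$ of length at most $\ell$, and $\tau$ has $s(\tau)$ cycles on the labels. Their number is therefore at most $\ell\,s(\tau)\le e^{\ell/a}a\,s(\tau)$. Multiply over the cycles of $g$ and average over $g$. ∎

**Lemma 3 (Many nodes).** *Let $L\ge1$ and $n\ge64^Lm$. If $\tau$ moves $j$ colors, then*

$$
\psi_\Gamma(\tau)\le2^{-Lm}+(2L)^{-\lceil j/3\rceil/2}.
$$

*Proof.* Generate a state by the sampling rule, and put $f=\lceil m/2\rceil$. Then $m-f\ge m/3$, and (4) gives

$$
\mathbb E\,2^{-\operatorname{cyc}(g)}\le\mathbb E\,(f/m)^{\operatorname{cyc}(g)}=\frac{Z_\Gamma(f)}{Z_\Gamma(m)}\le(m/n)^{m/3}\le4^{-Lm}.
$$

By Markov's inequality, $\operatorname{cyc}(g)\le Lm$ has probability at most $2^{-Lm}$.

Now fix $g$ with $t>Lm$ cycles. A cycle of $\tau$ of length $\ell\ge2$ contains $\lfloor\ell/2\rfloor\ge\ell/3$ disjoint pairs of the form $\{i,\tau(i)\}$. We can thus choose $d=\lceil j/3\rceil$ disjoint such pairs. In a state fixed by $\tau$, the two colors of each pair have equal class sizes.

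Let $X_i$ be the number of cycles of $g$ labeled from the $i$-th pair. Condition on which cycles these are, for all pairs. The choices within the pairs are then independent fair signs. By Erdős (1945), a sum of $x$ positive numbers with independent fair signs vanishes with probability at most $\binom{x}{\lfloor x/2\rfloor}2^{-x}\le(x+1)^{-1/2}$.

Given $g$, the state is therefore fixed with probability at most

$$
\mathbb E\prod_{i=1}^d(X_i+1)^{-1/2}\le\Big(\mathbb E\prod_{i=1}^d\frac1{X_i+1}\Big)^{1/2}.
$$

The $X_i$ are multinomial counts with $t$ trials and cell probabilities $p=2/m$. Writing $x_0=t-\sum_{i\ge1}x_i$, we have

$$
\mathbb E\prod_{i=1}^d\frac1{X_i+1}
=\frac{t!}{(t+d)!\,p^d}\sum_{x_1,\dots,x_d}(t+d)!\,\frac{(1-dp)^{x_0}}{x_0!}\prod_{i=1}^d\frac{p^{x_i+1}}{(x_i+1)!}
\le(tp)^{-d}.
$$

The last step holds because the summands are probabilities of distinct outcomes of $t+d$ trials. Since $tp\ge2L$, the claim follows. ∎

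### C.2 Proof of Theorem 1

Let $G$ have $n$ nodes, and let $\Gamma=\operatorname{Aut}(G)$.

*Proof of the first part.* Let $M_r$ be the number of $S_k$-orbits of states that use exactly $r$ colors. This is also the number of $S_r$-orbits of states whose set of used colors is $[r]$. If such a state is fixed by $\tau\in S_r$, its class sizes are positive and constant on each cycle of $\tau$.

Apply the sampling rule with labels $[r]\cup\{\varepsilon\}$. Reveal $g$ and the class of one color from each cycle of $\tau$. We may assume that these classes are nonempty. Each of the other $r-\operatorname{cyc}(\tau)$ colors now has a prescribed positive class size.

Reveal the remaining classes one at a time. Given the past, the next color $i$ attains its prescribed size with probability at most $1/2$. To see this, condition further on the set of cycles labeled $i$ or $\varepsilon$. If this set is empty, the prescribed size is missed. Otherwise, fix the labels of all but one of these cycles. At most one of the two equally likely labels of the last cycle gives the prescribed size.

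Burnside's lemma now yields

$$
M_r\le Z_\Gamma(r+1)\,\mathbb E_{\tau\in S_r}2^{\operatorname{cyc}(\tau)-r}=Z_\Gamma(r+1)\,(r+1)\,2^{-r}.
$$

Since $n\ge k$, inequality (4) gives $Z_\Gamma(r+1)\le2^{-(k-r)}Z_\Gamma(m)$. Summing over $0\le r\le k$ proves the claim. ∎

The second part needs two more lemmas.

**Lemma 4 (Small twin classes).** *Let $U$ be the union of the twin classes of size at most $\sqrt n$. Then $|\Gamma|\le n^{n-|U|/4}$.*

*Proof.* Let $W\subseteq U$ be the union of the singleton classes. Let $H\le\Gamma$ be the pointwise stabilizer of $V_G\setminus W$.

On a twin class of size $t$, automorphisms have at most $nt^{t-1}$ different restrictions, since the image of one node determines the image class. This number is at most $n^t$. For $2\le t\le\sqrt n$, it is at most $n^{(t+1)/2}\le n^{3t/4}$. Therefore

$$
|\Gamma:H|\le n^{\,n-|U|+3(|U|-|W|)/4}.
$$

The three nodes moved by a $3$-cycle in $\Gamma$ are twins, so $H$ contains no $3$-cycle. Let $R\subseteq W$ be a smallest set whose pointwise stabilizer in $H$ is trivial, and suppose that $|R|>|W|/2$. Then some nontrivial $g\in H$ fixes $W\setminus R$ pointwise. Let $v\in R$ be a node moved by $g$. By minimality, some nontrivial $g'\in H$ fixes $R\setminus\{v\}$ pointwise, and it must move $v$.

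The supports of $g$ and $g'$ meet exactly in $v$, so their commutator is a $3$-cycle, a contradiction. Hence $|H|\le n^{|R|}\le n^{|W|/2}$, which gives the claim. ∎

**Lemma 5 (Complete graphs).** *Formula (2) holds. Moreover, for fixed $E\ge1$, all sufficiently large $k$, and all integers $t\in[k/E,Ek]$,*

$$
\rho_{t+1,k}<\rho_{t,k}\le(1+E)\,\rho_{t+1,k}.
$$

*Proof.* By Hardy & Ramanujan (1918), the number of partitions of $t$ is asymptotic to $e^{\pi\sqrt{2t/3}}/(4\sqrt3\,t)$. Summing, the number $P(t)$ of partitions with sum at most $t$ satisfies

$$
P(t)\sim\frac{e^{\pi\sqrt{2t/3}}}{2\pi\sqrt{2t}}.
$$

For $t\le k$, we have $P_k(t)=P(t)$. For $t>k$, subtracting $1$ from each part and recording the number of parts gives $P(t)-P_k(t)\le t\,P(t-k)$. If $t\le Ek+1$, this is $o(P(t))$, because $\sqrt t-\sqrt{t-k}=\Omega(\sqrt k)$.

Thus $P_k(t)\sim P(t)$ uniformly for $k/E\le t\le Ek+1$. Together with $\binom{2k+1}{k}\sim2\cdot4^k/\sqrt{\pi k}$, this gives (2). Finally,

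$$
\frac{\rho_{t,k}}{\rho_{t+1,k}}=\frac{P_k(t)}{P_k(t+1)}\Big(1+\frac k{t+1}\Big).
$$

The first factor is at most $1$ and tends to $1$ uniformly. The second lies between $1+1/(E+1)$ and $1+E$. ∎

*Proof of the second part.* Fix $D$, and define the constants

$$
L=2^{12(D+2)},\qquad E=2\cdot64^L,\qquad\delta=\frac1{6E(1+E)}.
$$

All asymptotics below are for $k\to\infty$, uniformly in $G$ and $n_0$. We write $e^{-\omega(k)}$ for a quantity that decays faster than every exponential in $k$.

Call $\tau\in S_k$ *typical* if $s(\tau)\le k/\sqrt{\ln k}$. Since $\mathbb E_\tau k^{\operatorname{cyc}(\tau)}=h_k(k)\le4^k$, Markov's inequality gives

$$
\Pr[\tau\text{ is not typical}]\le4^k\,k^{\,1-k/\sqrt{\ln k}}=e^{-\omega(k)}.
$$

**Case 1: $n\ge Ek$.** For large $k$, a typical $\tau$ moves at least $k/2$ colors. Lemma 3 gives

$$
\rho(\Gamma)\le2^{-Lm}+(2L)^{-k/12}+e^{-\omega(k)}\le3\cdot2^{-(D+2)k}.
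$$

On the other hand, $\rho_{n_0,k}\ge\binom{n_0+k}{k}^{-1}\ge2^{-(D+1)k}$. Hence $\rho(\Gamma)<\rho_{n_0,k}$.

From now on, $n_0\le n<Ek$. By Lemma 5, $\rho_{n,k}\le\rho_{n_0,k}$, with equality only if $n=n_0$. It remains to prove that $\rho(\Gamma)<\rho_{n,k}$ when $G$ is neither complete nor edgeless. Such a graph has at least two twin classes. Since

$$
\rho_{n,k}\ge1/h_n(m)\ge2^{-(E+1)k},
$$

errors of size $e^{-\omega(k)}$ are negligible in comparison with $\rho_{n,k}$.

**Case 2: some twin class $T$ has size $n-j$, with $1\le j\le\delta n$.** The class $T$ is invariant, as it is the only one of its size. Therefore $\Gamma=\operatorname{Sym}(T)\times H$, where $H$ acts on the other $j$ nodes. It follows that $\psi_\Gamma=\psi_{S_{n-j}}\psi_H$.

For typical $\tau$ and large $k$, Lemma 2 with $a=1$ and inequality (4) give

$$
\psi_H(\tau)\le e^j\,\frac{h_j(s(\tau))}{h_j(m)}\le\Big(\frac{e\,(s(\tau)+j)}{m}\Big)^j\le(3\delta E)^j.
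$$

Since $n-j\ge k/(2D)\ge k/E$, we may apply Lemma 5 a total of $j$ times. We obtain

$$
\rho(\Gamma)\le(3\delta E)^j\rho_{n-j,k}+e^{-\omega(k)}\le2^{-j}\rho_{n,k}+e^{-\omega(k)}<\rho_{n,k}.
$$

For the last two cases, put $a=\lceil(\ln k)^{1/4}\rceil$ and $f=a\lfloor k/\sqrt{\ln k}\rfloor$. Both $f$ and $n/a$ are $o(k)$. Lemma 2 yields

$$
\rho(\Gamma)\le e^{o(k)}\,\frac{Z_\Gamma(f)}{Z_\Gamma(m)}+e^{-\omega(k)}. \tag{6}
$$

Let $U$ be as in Lemma 4.

**Case 3: $|U|\ge n/2$.** By Lemma 4, for large $k$,

$$
Z_\Gamma(m)\ge m^n/|\Gamma|\ge m^nn^{-7n/8}\ge m^{n/9}.
$$

Let $\theta=\ln f/\ln m\in(0,1)$. Concavity of $x\mapsto x^\theta$ gives $Z_\Gamma(f)\le Z_\Gamma(m)^\theta$. Hence

$$
\frac{Z_\Gamma(f)}{Z_\Gamma(m)}\le Z_\Gamma(m)^{\theta-1}\le(f/m)^{n/9}=e^{-\omega(k)},
$$

and (6) gives $\rho(\Gamma)<\rho_{n,k}$.

**Case 4: $|U|<n/2$, and all twin classes have size less than $(1-\delta)n$.** There are at most $\sqrt n$ classes outside $U$. The subgroup $\Gamma_0$ that preserves each of them has index at most $\lfloor\sqrt n\rfloor!=e^{o(k)}$.

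These classes and $U$ partition $V_G$ into $\Gamma_0$-invariant parts, each of size less than $(1-\delta)n$. Some union $V_1$ of parts has size $n_1\in[\delta n,(1-\delta)n]$. Indeed, take a part of size at least $\delta n$ if there is one. Otherwise, add parts until their total size first reaches $\delta n$. Put $n_2=n-n_1$.

Each $\Gamma$-orbit splits into at most $|\Gamma:\Gamma_0|$ orbits of $\Gamma_0$. Also, $h_{n_i}(f)\le\binom{n+f}{f}=e^{o(k)}$. Applying (5) to $\Gamma_0$, we get

$$
\frac{Z_\Gamma(f)}{Z_\Gamma(m)}\le|\Gamma:\Gamma_0|\,\frac{Z_{\Gamma_0}(f)}{Z_{\Gamma_0}(m)}\le\frac{e^{o(k)}}{h_{n_1}(m)\,h_{n_2}(m)}.
$$

For $1\le i\le n_2$, we have $k/i\ge1/E$ and $k/(n_1+i)\le(1-\delta)k/i$. Therefore

$$
\frac{h_n(m)}{h_{n_1}(m)\,h_{n_2}(m)}=\prod_{i=1}^{n_2}\frac{1+k/(n_1+i)}{1+k/i}\le\Big(1-\frac{\delta}{1+E}\Big)^{\delta n}=e^{-\Omega(k)}.
$$

By (6), we conclude that $\rho(\Gamma)\le e^{-\Omega(k)}/h_n(m)+e^{-\omega(k)}<\rho_{n,k}$.

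The four cases cover all graphs under consideration. This proves the inequality and the characterization of equality. ∎

### C.3 Proof of Theorem 2

Fix $G\in\mathcal I$ with $n$ nodes, and let $\Gamma=\operatorname{Aut}(G)$. Let $\mathcal F$ be the set of extendable partial colorings, and let $N=|\mathcal S_G^+|$ be its number of $\Gamma$-orbits. Then $|\mathcal F|\le BN$.

**Lemma 6.** *For all $g\in\Gamma$ and $\tau\in S_k$, at most $2^{-(n-\operatorname{cyc}(g))}|\mathcal F|$ colorings $c\in\mathcal F$ satisfy $g\cdot c=\tau\cdot c$.*

*Proof.* Let $R$ contain exactly one node from each cycle of $g$. For each such $c$, fix a completion $c^\star$. Given $W\subseteq V_G\setminus R$, form the partial coloring that equals $c$ on $R$, equals $c^\star$ on $W$, and is uncolored elsewhere. It has completion $c^\star$, so it belongs to $\mathcal F$. It determines $W$ and $c|_R$, and $c|_R$ determines $c$. We thus have an injection from the pairs $(c,W)$ into $\mathcal F$. ∎

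We also use the following classical result on subgroups of small index.

**Fact** (Dixon & Mortimer, 1996, Theorem 5.2A). *Let $k\ge10$ and $1\le r\le k/2$, and let $H\le A_k$ have index less than $\binom kr$. Then either $H$ contains $\operatorname{Alt}(T)$ for some $T\subseteq[k]$ with $|T|>k-r$, or $k$ is even and $H$ has index $\frac12\binom{k}{k/2}$.*

Here $\operatorname{Alt}(T)$ consists of the even permutations that fix every point outside $T$.

*Proof of Theorem 2.* Put $b=\lfloor k/2\rfloor$ and $\Lambda=k+\log_2B$. For $k\le11$, the claim is trivial because $\binom kb\le4k^2$. Assume $k\ge12$, so that

$$
\binom{k}{b+1}\ge\frac67\binom kb,\qquad\binom{k}{b+2}\ge\frac12\binom kb. \tag{7}
$$

We count three kinds of $S_k$-orbits in $\mathcal S_G^+$.

**Large orbits.** At most $2N/\binom kb$ orbits have size at least $\frac12\binom kb$.

**Orbits that use at most $b$ colors.** Let $N_r$ be the number of extendable states whose set of used colors is $[r]$. At most $N_r$ orbits use exactly $r$ colors, and color symmetry gives $N_r\le N/\binom kr$.

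We claim that $N_r\le N_{r+1}$ for $r<\chi(G)$. If $c\in\mathcal F$ uses exactly the colors $[r]$, any completion uses a further color, which we may rename $r+1$. Adding this class to $c$ gives an extendable coloring that uses $[r+1]$. Uncoloring class $r+1$ therefore maps the states counted by $N_{r+1}$ onto those counted by $N_r$, proving the claim.

Since $q\le\chi(G)$, we get $N_r\le N_q\le N/\binom kq$ for $r\le q$. The bound $N_r\le N/\binom kq$ also holds for $q<r\le b$, because then $\binom kr\ge\binom kq$. Hence there are at most $(b+1)N/\binom kq$ orbits of this kind.

**The remaining orbits.** A *level set* of a state is a maximal nonempty set of colors with the same class size. Take a state in a remaining orbit. Its stabilizer in $S_k$ has index less than $\frac12\binom kb$, and so does its stabilizer in $A_k$. By the Fact, the state is fixed by $\operatorname{Alt}(T)$ for some $T$ with $|T|>k-b$.

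All colors in $T$ have the same class size. This size is positive, since the state uses more than $b$ colors. Let $w$ be the size of the level set containing $T$. As $w>k/2$, this is the only level set of size $w$, so the orbit has at least $\binom kw$ states. By (7), we must have $w\ge b+3$.

Let $\ell$ be the odd number among $w-b-1$ and $w-b$. Then $3\le\ell\le k-b<|T|$. After renaming colors, the level set is $[w]$ and $[\ell]\subseteq T$. The state is then fixed by the even permutation $\tau=(1\,2\,\cdots\,\ell)$, which depends only on $w$.

Let $X_w\subseteq\mathcal F$ consist of the colorings for which $[w]$ is a level set with positive class size. By (3), the number of remaining orbits with this value of $w$ is at most

$$
\frac1{|\Gamma|}\,\big|\{(g,c)\in\Gamma\times X_w:\ g\cdot c=\tau\cdot c\}\big|. \tag{8}
$$

By Lemma 6, the pairs with $n-\operatorname{cyc}(g)\ge\Lambda$ contribute at most $2^{-\Lambda}|\mathcal F|\le2^{-k}N$ to (8).

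For each other pair $(g,c)$, let $C$ be the cycle of $g$ through the smallest node of color $1$. The set of labels on $C$ is exactly $[\ell]$, so $|C|\ge\ell$. Let $c'$ be obtained from $c$ by uncoloring $C$. Then $c'\in\mathcal F$ and $g\cdot c'=\tau\cdot c'$. The classes of the colors in $[\ell]$ have become smaller, and no other color class has changed. Hence

$$
J=\{\ell+1,\dots,w\}
$$

is a level set of $c'$, and $|J|\in\{b,b+1\}$.

Given $(g,c')$, we recover $c$ from the cycle $C$ and the color of its smallest node. Since $n-\operatorname{cyc}(g)<\Lambda$, at most $\Lambda/(\ell-1)$ cycles of $g$ have length at least $\ell$. Each pair $(g,c')$ thus has at most $\ell\Lambda/(\ell-1)\le\frac32\Lambda$ preimages.

By (3), the number of pairs $(g,c')$ divided by $|\Gamma|$ is at most the number of extendable states that have $J$ as a level set. A state has at most two level sets of size $|J|$, because $3b>k$. By color symmetry and (7), the number of these states is at most

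$$
\frac{2N}{\binom{k}{|J|}}\le\frac73\cdot\frac{N}{\binom kb}.
$$

It follows that (8) is at most $\big(1+\frac72\Lambda\big)N/\binom kb$.

There are at most $k/2$ possible values of $w$, and $\binom kb\ge\binom kq$. Adding the three kinds of orbits gives

$$
|\mathcal S_G^+/S_k|\le\Big(2+(b+1)+\frac k2\Big(1+\frac72\Lambda\Big)\Big)\frac{N}{\binom kq}\le\frac{4k\Lambda}{\binom kq}\,N. \qquad ∎
$$

### C.4 Proof of Theorem 3

Let $\Gamma=\operatorname{Aut}(G)$. We may assume $n\ge64m$, since smaller values are absorbed by the implied constant. Put $L=\log_{64}(n/m)\ge1$. The identity has $\psi_\Gamma=1$, and Lemma 3 applies to every other color permutation. Therefore

$$
1\le k!\,\rho(\Gamma)=\sum_{\tau\in S_k}\psi_\Gamma(\tau)\le1+k!\,\big(2^{-Lm}+(2L)^{-1/2}\big)=1+O_k\big((\log n)^{-1/2}\big). \qquad ∎
$$
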